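# A Short Convergence Proof for Meta Subspace Pursuit in Multi-Task Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression tasks with few observations can be learned jointly when their coefficients lie in a common low-dimensional subspace. Zhang, Liu and Zhang proposed the Meta Subspace Pursuit (`Meta-SP`) algorithm for this model. Their main theorem states that, under a restricted isometry condition, it converges linearly up to a noise term. We give a short proof, based on the observation that the rank restriction in that condition has no effect for multi-task designs. One triangle inequality then gives the contraction, and one Gaussian integral controls the noise. We obtain the theorem with its original constants, and with higher probability, for every admissible step size $\gamma\le1$. For every $\gamma>1$ we show that the original statement is false, and our proof supplies a corrected bound.

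**AMS subject classifications:** 62J05, 65F10.

## 1 Introduction

Many studies produce a large number of small, related datasets. Multi-task learning analyzes them together, so that whatever they have in common is estimated from all of the data.

A standard model for this situation has $T$ regression tasks, each with $m$ samples and $d$ features:
$$
\mathbf y_t=\mathbf X_t\boldsymbol\theta_t^*+\boldsymbol\varepsilon_t,\qquad \mathbf X_t\in\mathbb R^{m\times d},\quad t=1,\dots,T. \tag{1.1}
$$
The tasks are linked by the assumption that $\Theta^*=[\boldsymbol\theta_1^*,\dots,\boldsymbol\theta_T^*]^\top$ has rank $s$. The `Meta-SP` algorithm of Zhang, Liu and Zhang [1] estimates $\Theta^*$ by alternating a gradient step of size $\gamma$ with truncation to rank $s$.

Let $\delta=\delta_{3s}(\mathcal B)$ be the restricted isometry constant of the design (Section 2.2), and put
$$
\rho:=2(1-\gamma+2\gamma\delta).
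$$
The main theorem of [1, Section 3.2] assumes $0<\rho<1$, that is,
$$
\frac1{2(1-2\delta)}<\gamma<\frac1{1-2\delta}. \tag{1.2}
$$
It asserts that the iterates satisfy
$$
\|\Theta^*-\Theta^{(k)}\|_F\le\rho^k\|\Theta^*-\Theta^{(0)}\|_F+\frac{2\sqrt2}{1-\rho}\sqrt{\frac{dT\sigma^2}{m}}, \tag{1.3}
$$
where $\sigma$ is the noise level, with probability at least
$$
p_0:=(1-\epsilon)\Big(1-\frac{15}{a^2}\Big)^{3s}\Big(1-\frac2d-\frac{14}m-\frac{208}{dm}\Big)^T. \tag{1.4}
$$
In particular, the error is $O(\sqrt{\sigma^2dT/m})$ as $k\to\infty$. The parameters $a$ and $\epsilon$ come from an upper bound on the restricted isometry constant that is also assumed in [1]; see (2.1). The three bases in (1.4) are understood to lie in $[0,1]$, so $p_0\le1-2/d$.

### Related Work

`Meta-SP` is an instance of iterative hard thresholding [2, 3, 4]. Its analysis in [1] follows Goldfarb and Ma [3]. At each iteration, the error is projected onto a space spanned by the singular components of the iterate and of $\Theta^*$. A projected best-approximation lemma and two propositions on the restricted isometry property (RIP) then bound the resulting pieces.

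The shortest general argument we know expands a square and applies a polarized form of RIP to two successive errors; see, for example, [5]. Oymak et al. [6] work instead with descent cones. These arguments must keep track of the structure of the error, because a general measurement operator is well behaved only on structured matrices.

Multi-task designs are more rigid. Rohde and Tsybakov [7, Section 3] noted that RIP holds when the Gram matrix of every task is well conditioned, and that RIP techniques are confined to low-dimensional tasks. Boursier et al. [8] also point out that RIP fails when data are scarce. Ding et al. [9] assume well-conditioned Gram matrices directly in their analysis of a factorized gradient method. Our Lemma 2.4 is the exact form of the observation in [7].

The other tools we use are also known. The factor-two inequality for rank truncation is standard and appears, for example, in [10, proof of Proposition 2]. A contraction factor involving $|1-\gamma|$ appears in [11]. We bound the noise by averaging over an auxiliary Gaussian vector, as Hsu et al. do in [12].

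### Outline of the Approach and Contributions

A matrix with one nonzero row has rank one, so RIP controls each task in every direction. The design acts on the tasks separately, so it is then a near-isometry on matrices of *every* rank. The gradient step is therefore a contraction on the whole space, and truncation at most doubles the error. This leads to three results.

1. We prove (1.3) for all $\gamma\le1$ satisfying (1.2), with failure probability exponentially small in $dT$. The proof uses no adapted subspaces, polarization or rank bounds on the error. The only facts it quotes are the optimality of the truncated singular value decomposition (SVD) and Markov's inequality.
2. We show that the restriction $\gamma\le1$ is necessary: the statement in [1] has a counterexample for each $\gamma>1$.
3. The same proof gives a corrected bound that also allows $\gamma>1$.

### Organization of the Paper

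Section 2 gives the model and identifies its restricted isometry constants. Section 3 recalls the algorithm and states the results, and Section 4 concludes. Appendix A proves the convergence results. Appendix B contains the counterexample and a comment on the moment assumptions, neither of which is used in Appendix A.

### Notation

We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the Euclidean or operator norm. The adjoint of a linear map $\mathcal B$ is $\mathcal B^*$, and $I$ is the identity. We write $z\sim\mathbf{subG}(0,\sigma^2)$ if $\mathbb Ee^{\lambda z}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. For $s\times d$ matrices with orthonormal rows, $\sin\angle(\mathbf B_1,\mathbf B_2):=\|\mathbf B_2(I-\mathbf B_1^\top\mathbf B_1)\|_2$.

## 2 Problem setup and main assumptions

### 2.1 The statistical model

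Write $\Theta^*=\mathbf W^*\mathbf B^*$, where $\mathbf W^*\in\mathbb R^{T\times s}$ and the shared representation $\mathbf B^*\in\mathbb R^{s\times d}$ has orthonormal rows. We use the assumptions of [1].

**Assumption 2.1.** The entries $x_{t,j,l}$ of the design matrices are i.i.d. $\mathbf{subG}(0,1)$. The noise variables $\varepsilon_{t,j}$ are $\mathbf{subG}(0,\sigma^2)$, independent of each other and of the design.

**Assumption 2.2 (Task Diversity).** The smallest eigenvalue of $T^{-1}\mathbf W^{*\top}\mathbf W^*$ is at least $L_s>0$.

Stack the noise vectors into $\mathcal E\in\mathbb R^{mT}$, and define $\mathcal B:\mathbb R^{T\times d}\to\mathbb R^{mT}$ by
$$
\mathcal B(\Theta):=\frac1{\sqrt m}\big(\mathbf X_1\boldsymbol\theta_1,\dots,\mathbf X_T\boldsymbol\theta_T\big),\qquad\Theta=[\boldsymbol\theta_1,\dots,\boldsymbol\theta_T]^\top .
$$

### 2.2 Restricted Isometry Property

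**Definition 2.3.** For $r\ge1$, the restricted isometry constant $\delta_r(\mathcal B)$ is the least $\delta$ such that
$$
(1-\delta)\|\Theta\|_F^2\le\|\mathcal B(\Theta)\|_2^2\le(1+\delta)\|\Theta\|_F^2\qquad\text{whenever }\operatorname{rank}(\Theta)\le r.
$$

For the multi-task operator, this constant does not depend on $r$.

**Lemma 2.4.** *For every design and every $r\ge1$,*
$$
\delta_r(\mathcal B)=\|\mathcal B^*\mathcal B-I\|_2=\max_t\big\|\tfrac1m\mathbf X_t^\top\mathbf X_t-I\big\|_2 .
$$

The proof is in Appendix A.1. For later reference, the upper bound that accompanies the main theorem of [1] is
$$
\delta_r(\mathcal B)\le\sqrt{\frac{8(a+1)r-4}{3m}\log\frac{2r}\epsilon}. \tag{2.1}
$$
Our proof does not use it.

## 3 The algorithm and its analysis

### 3.1 The Meta Subspace Pursuit (`Meta-SP`) Algorithm

Let $\mathcal H_s(M)$ be the SVD of $M$ truncated to its $s$ largest singular values, with ties broken arbitrarily. By the Eckart–Young theorem, $\mathcal H_s(M)$ is a nearest matrix to $M$ in Frobenius norm among those of rank at most $s$. Starting from any $\Theta^{(0)}$, `Meta-SP` repeats three steps.

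1. **Gradient step.** Form $\widehat\Theta^{(k+1)}$ with rows $\widehat{\boldsymbol\theta}_t^{(k+1)}=\boldsymbol\theta_t^{(k)}+\frac\gamma m\mathbf X_t^\top(\mathbf y_t-\mathbf X_t\boldsymbol\theta_t^{(k)})$.
2. **Hard thresholding.** Set $\Theta^{(k+1)}=\mathcal H_s(\widehat\Theta^{(k+1)})$.
3. **Representation update.** Take the $s$ retained right singular vectors as the rows of $\mathbf B^{(k+1)}$.

Substituting (1.1) into the gradient step gives
$$
\widehat\Theta^{(k+1)}-\Theta^*=(I-\gamma\mathcal B^*\mathcal B)(\Theta^{(k)}-\Theta^*)+\frac\gamma{\sqrt m}\mathcal B^*\mathcal E. \tag{3.1}
$$

### 3.2 Theoretical analysis of `Meta-SP`

We state the main result conditionally on the design. It therefore also holds conditionally on any event concerning the design that implies its hypotheses.

**Theorem 3.1.** *Under Assumption 2.1, fix the design, let $\delta\ge\delta_{3s}(\mathcal B)$ and $\gamma>0$, and put $q:=2(|1-\gamma|+\gamma\delta)$. With probability at least*
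$$
1-(2/e)^{d\max\{T,2\}/2}\ \ge\ 1-2/d\ \ge\ p_0, \tag{3.2}
$$
*the following statements hold for all $\Theta^{(0)}$ and all $k\ge0$.*

*(i) If $q<1$, then*
$$
\|\Theta^*-\Theta^{(k)}\|_F\le q^k\|\Theta^*-\Theta^{(0)}\|_F+\frac{2\sqrt2\,\gamma\sqrt{1+\delta}}{1-q}\sqrt{\frac{dT\sigma^2}m}. \tag{3.3}
$$

*(ii) If (1.2) holds and $\gamma\le1$, then (1.3) holds.*

*In both cases $\limsup_{k\to\infty}\|\Theta^*-\Theta^{(k)}\|_F=O(\sqrt{\sigma^2dT/m})$, with a constant depending only on $\gamma$ and $\delta$.*

The proof is in Appendix A.2. As in [1], a bound on the coefficients gives a bound on the shared subspace.

**Theorem 3.2.** *Under Assumption 2.2, for every $k\ge1$,*
$$
\sin\angle(\mathbf B^{(k)},\mathbf B^*)\le\frac{\|\Theta^*-\Theta^{(k)}\|_F}{\sqrt{L_sT}}.
$$
*Hence, in either case of Theorem 3.1 and on the same event, $\limsup_{k\to\infty}\sin\angle(\mathbf B^{(k)},\mathbf B^*)=O\big(\sqrt{\sigma^2d/(L_sm)}\big)$.*

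This deduction is due to [1], following [13]. We include it in Appendix A.3 for completeness.

The next result, proved in Appendix B.1, shows that Theorem 3.1(ii) covers every value of $\gamma$ for which the original theorem is true.

**Proposition 3.3.** *Fix $\gamma>1$ and $T\ge1$. There are models satisfying Assumptions 2.1 and 2.2, with $s=1$ and $m,d\to\infty$, in which the following happens with probability tending to one. Condition (1.2) holds with $\delta=\delta_{3s}(\mathcal B)$, and (2.1) holds with $a=m$ and $\epsilon=1/2$, but (1.3) fails for $\Theta^{(0)}=0$ and $k=1$. For these parameters, $p_0\to1/2$.*

#### 3.2.1 Remarks on the Main Results

*Step sizes above one.* The proof in [1] bounds the norm of a compression of $I-\gamma\mathcal B^*\mathcal B$ by $1-\gamma+\gamma\delta_{2s}$, and it drops a factor $\gamma$ from the noise term. Both steps require $\gamma\le1$. The bound (3.3) restores the missing absolute value and the missing factor.

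If $1<\gamma<1/(1-2\delta)$, then $q<6\delta/(1-2\delta)$. So when $\delta\le1/8$, linear convergence to an error of order $\sqrt{\sigma^2dT/m}$ still holds on the whole interval (1.2).

*Sample size.* If $m<d$, each $\mathbf X_t$ has a nontrivial kernel, and Lemma 2.4 gives $\delta_r(\mathcal B)\ge1$. Hypothesis (1.2) therefore forces $m\ge d$. In particular, the claim in [1, Section 2.2] that (2.1) holds with high probability regardless of $d$ is incorrect. Its proof treats one fixed subspace, whereas RIP concerns all subspaces at once.

RIP is a hypothesis of the main theorem in [1], as it is here, and it cannot be dropped. To see this, take $T=s=1$, $\sigma=0$, $m<d$ and Gaussian features. Iterates started at zero stay in the row space of $\mathbf X_1$, which almost surely does not contain $\boldsymbol\theta_1^*$.

## 4 Concluding Remarks

For multi-task designs, RIP is an ordinary spectral bound, and the convergence of `Meta-SP` follows from the triangle inequality. The same fact shows the limits of the theorem. It does not apply when $m<d$, although the experiments in [1] show good performance there. Its subspace bound also does not improve with $T$, unlike the minimax rates in [14]. Establishing such guarantees for `Meta-SP` would need a different argument.

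## Appendix A. Proofs

### A.1 Proof of Lemma 2.4

By definition, $\delta_r(\mathcal B)$ is the maximum of $|\langle\Theta,(\mathcal B^*\mathcal B-I)\Theta\rangle|$ over all $\Theta$ with $\|\Theta\|_F=1$ and rank at most $r$. Without the rank constraint, the maximum is $\|\mathcal B^*\mathcal B-I\|_2$, and it is attained at an eigenvector.

The operator $\mathcal B^*\mathcal B-I$ is block diagonal, with the block $\frac1m\mathbf X_t^\top\mathbf X_t-I$ acting on row $t$. Its norm is the largest norm of a block, and the eigenvector can be chosen within that block. This eigenvector has only one nonzero row, so it has rank one. ∎

### A.2 Proof of Theorem 3.1

By Lemma 2.4, $\|\mathcal B^*\mathcal B-I\|_2\le\delta$. Hence
$$
\|I-\gamma\mathcal B^*\mathcal B\|_2\le q/2,\qquad\|\mathcal B\|_2^2\le1+\delta .
$$

**Contraction.** Since $\operatorname{rank}(\Theta^*)\le s$, the matrix $\Theta^{(k+1)}$ is at least as close to $\widehat\Theta^{(k+1)}$ as $\Theta^*$ is. The triangle inequality and (3.1) give
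$$
\|\Theta^{(k+1)}-\Theta^*\|_F\le2\|\widehat\Theta^{(k+1)}-\Theta^*\|_F\le q\|\Theta^{(k)}-\Theta^*\|_F+\frac{2\gamma}{\sqrt m}\|\mathcal B^*\mathcal E\|_F. \tag{A.1}
$$

**Noise.** If $\sigma=0$, the last term vanishes. Otherwise put $n=dT$ and $\xi=\mathcal B^*\mathcal E/(\sigma\sqrt{1+\delta})$. The noise variables are independent and sub-Gaussian, so every fixed $U\in\mathbb R^{T\times d}$ satisfies
$$
\mathbb Ee^{\langle U,\xi\rangle}\le e^{\|\mathcal B(U)\|_2^2/(2+2\delta)}\le e^{\|U\|_F^2/2}.
$$
Let $G\in\mathbb R^{T\times d}$ have i.i.d. standard Gaussian entries, independent of $\xi$. Integrating $e^{\langle G,\xi\rangle/\sqrt2}$ in the two possible orders gives
$$
\mathbb Ee^{\|\xi\|_F^2/4}=\mathbb Ee^{\langle G,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|G\|_F^2/4}=2^{n/2}.
$$
By Markov's inequality, $\|\xi\|_F^2\le2n$ except with probability at most $(2/e)^{n/2}$. On this event, iterating (A.1) gives (3.3). This proves (i) for $T\ge2$.

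If $T=1$, then $\mathcal H_s$ is the identity and the factor $2$ in (A.1) is not needed. The event $\|\xi\|_F^2\le8n$ then suffices, and it fails with probability at most $2^{d/2}e^{-2d}\le(2/e)^d$.

**Comparison with (1.3) and (1.4).** In case (ii), $q=\rho-2\gamma\delta$, so $0\le q\le\rho<1$ and
$$
\gamma\sqrt{1+\delta}\,(1-\rho)\le(1+\gamma\delta)(1-\rho)\le1-\rho+\gamma\delta\le1-q.
$$
Thus (3.3) implies (1.3). Finally, $e^x\ge ex$ gives $(e/2)^d\ge ed\log(e/2)\ge d/2$, which yields (3.2). ∎

### A.3 Proof of Theorem 3.2

The orthogonal projection $P=I-\mathbf B^{(k)\top}\mathbf B^{(k)}$ satisfies $\Theta^{(k)}P=0$. By Assumption 2.2,
$$
\|\Theta^*-\Theta^{(k)}\|_F\ge\|\mathbf W^*\mathbf B^*P\|_F\ge\sqrt{L_sT}\,\|\mathbf B^*P\|_2=\sqrt{L_sT}\,\sin\angle(\mathbf B^{(k)},\mathbf B^*).\qquad∎
$$

## Appendix B. More on the Hypotheses

### B.1 Proof of Proposition 3.3

We use the Bai–Yin theorem [15]. Suppose that $\mathbf X\in\mathbb R^{m\times d}$ has i.i.d. entries from a fixed distribution with mean zero, variance one and finite fourth moment, and that $d/m\to y\in(0,1)$. Then the extreme eigenvalues of $\mathbf X^\top\mathbf X/m$ converge in probability to $(1\pm\sqrt y)^2$.

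Fix $0<\rho_0<\min\{1,\gamma-1\}$. Define $\delta_0\in(0,1/2)$ and $y\in(0,1)$ by
$$
2(1-\gamma+2\gamma\delta_0)=\rho_0,\qquad(1+\sqrt y)^2=1+\delta_0,
$$
and let $d=\lfloor ym\rfloor$. Take independent features uniform on $\{\pm1\}$ and independent noise variables uniform on $\{\pm\sigma\}$, with $\sigma\in(0,1)$ chosen below. Let every $\boldsymbol\theta_t^*$ be the first coordinate vector $\mathbf e_1$. Both assumptions hold, with $s=L_s=1$.

By Lemma 2.4 and the Bai–Yin theorem, $\delta\to\delta_0$ and $\rho\to\rho_0$ in probability. So (1.2) holds with probability tending to one. The same is true of (2.1), whose right side exceeds $1$ when $a=m$ and $\epsilon=1/2$. For these parameters, (1.4) tends to $1/2$.

Starting from zero, the first entry in row $t$ of $\widehat\Theta^{(1)}$ is
$$
\gamma\Big(1+\frac1m\sum_jx_{t,j,1}\varepsilon_{t,j}\Big)\ge\gamma(1-\sigma).
$$
Since $s=1$, it follows that
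$$
\|\Theta^{(1)}\|_F=\|\widehat\Theta^{(1)}\|_2\ge\|\widehat\Theta^{(1)}\mathbf e_1\|_2\ge\gamma(1-\sigma)\sqrt T,
$$
whereas $\|\Theta^*\|_F=\sqrt T$.

Now divide (1.3), with $k=1$, by $\sqrt T$. The left side is at least $\gamma(1-\sigma)-1$. The right side converges in probability to $\rho_0+2\sigma\sqrt{2y}/(1-\rho_0)$. Because $\rho_0<\gamma-1$, a small fixed $\sigma>0$ makes this limit strictly less than $\gamma(1-\sigma)-1$. ∎

### B.2 Moment assumptions

The notation paragraph of [1] describes $\mathbf{subG}(0,\sigma^2)$ through the bound $\mathbb Ez^2\le\sigma^2$, and its proofs also use $\mathbb Ez^4\le16\sigma^4$. Both bounds follow from the standard definition adopted here. We check that Theorem 3.1(ii) still holds, with probability at least $p_0$ over the design and the noise jointly, if the centered features and noise satisfy only these moment bounds.

Take $\delta=\delta_{3s}(\mathcal B)$ and $M=\mathcal B\mathcal B^*/(1+\delta)$, so that $\|\xi\|_F^2=\mathcal E^\top M\mathcal E/\sigma^2$. We have $0\preceq M\preceq I$ and $\operatorname{rank}(M)\le n$. Given the design, $\|\xi\|_F^2$ therefore has mean at most $n$ and variance at most
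$$
16\sum_iM_{ii}^2+2\sum_{i\ne j}M_{ij}^2\le2n+14\sum_iM_{ii}^2 .
$$
The diagonal entry belonging to a sample with feature vector $\mathbf x$ is at most $\|\mathbf x\|_2^2/m$, and $\mathbb E\|\mathbf x\|_2^4\le d^2+15d$. Applying Chebyshev's inequality and averaging over the design gives
$$
\mathbb P(\|\xi\|_F^2>2n)\le\frac1T\Big(\frac2d+\frac{14}m+\frac{210}{dm}\Big).
$$
For $T=1$, the threshold $8n$ from Appendix A.2 divides this bound by $49$. For every $T$, the failure probability is thus at most $\frac2d+\frac{14}m+\frac{208}{dm}\le1-p_0$. The rest of Appendix A.2 is unchanged.
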